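\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\mcx}{\mathcal{X}}
\newcommand{\mcy}{\mathcal{Y}}
\newcommand{\mci}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wto}{\widetilde{O}}
\newcommand{\Reg}{\texttt{Reg}_T}

\title{\bf The Price of Rare Policy Updates\\ in Convex Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic Markov decision processes (MDPs) with unknown transitions, $X$ states, $A$ actions and episodes of length $L$. The learner minimizes a known convex Lipschitz function of the occupancy measure and may deploy at most $B$ policies in $T$ episodes. For linear objectives this restriction is almost free, since $O(L+\log\log T)$ deployments give regret of the optimal order $\sqrt{XAT}$. We show that convex objectives behave differently. Every learner has worst-case regret $\Omega(X\sqrt{AT}/B^{5/2})$, and $\widetilde\Omega(X\sqrt{AT}/B^{7/2})$ even if the goal is only to make a state distribution uniform in total variation. We also give an algorithm with regret $\wto(L^{3/2}(\sqrt{XAT}+X\sqrt{AT}/B))$ for large $T$ and $B\ge 4L\log_2(2T)$. Thus, up to horizon and logarithmic factors, polylogarithmically many updates cost a factor of exactly $\sqrt X$. A number of updates that is polynomial in $X$ is necessary and sufficient to remove this factor.
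\end{abstract}

\noindent{\bf Keywords:} Markov decision process, convex reinforcement learning, regret minimization, batch complexity, occupancy measure, lower bounds.

\section{Introduction}

Many goals in sequential decision-making cannot be written as an expected sum of rewards. An agent may have to spread its visits evenly over the states \cite{hazan}, imitate an expert \cite{abbeel}, or balance several resources \cite{brantley}. Each of these goals is a convex function of the probabilities with which the agent visits the state-action pairs. The resulting model is called a \emph{convex MDP} \cite{zahavy}.

When the transitions are unknown, the agent must learn them by deploying policies. A deployment can be expensive, because the new policy may have to be audited or shipped to many devices. It is therefore important to know how much is lost by updating the policy rarely. For linear objectives the answer is known, and essentially nothing is lost \cite{zhangbatch}.

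In this paper, we ask whether the same is true for convex objectives, and we answer in the negative. The optimal dependence of the regret on the number of states is $\sqrt X$ when polynomially many updates are allowed, and it is $X$ when only polylogarithmically many are allowed.

\subsection{Related Works}

Regret minimization in convex MDPs is studied in \cite{cheung,brantley,rm,moreno}. The algorithm of \cite{rm} optimizes over a confidence polytope of occupancy measures. It has regret $\wto(LX\sqrt{AT})$, even for adversarial convex criteria, and it updates the policy in every episode. We know of no published bound with a better dependence on $X$ for general Lipschitz objectives and the regret considered here. For adversarial \emph{linear} losses, the extra $\sqrt X$ has recently been removed \cite{tiapkin,li,kulkarni}, with no limit on the number of updates.

Rare updates have mostly been studied for linear objectives. Replanning only when a visit count doubles requires $O(XA\log T)$ updates \cite{jaksch}. In \cite{leon}, this rule is applied to the policy induced by a point of the confidence polytope, with regret $\wto(LX\sqrt{AT})$. Layer-by-layer exploration with policy elimination reduces the dependence on $T$ to $\log\log T$ \cite{qiao,qiaowang}. The algorithm of \cite{zhangbatch} attains the minimax regret for large $T$ with $O(L+\log\log T)$ batches. Hence the extra $\sqrt X$ paid by the earlier algorithms is avoidable for linear objectives.

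The closest work outside reinforcement learning is \cite{hmq}, on the number of sampling rounds in multi-distribution learning. It runs Hedge on data that are refreshed lazily. Its polynomial lower bounds hold in an oracle model that hides the objective outside a trust region, whereas our learner receives samples and may use them in any way.

\subsection{Contributions}

\begin{itemize}
\item We prove a regret lower bound of $\Omega(X\sqrt{AT}/B^{5/2})$ for every learner that deploys $B$ policies, even if it chooses the update times adaptively. A bound with exponent $7/2$ holds for the distance to the uniform distribution. To our knowledge, no such separation from linear objectives was known.
\item We give an algorithm with a fixed update schedule and regret
\[
\wto\big(L^{3/2}\sqrt{XAT}+L^{3/2}X\sqrt{AT}/B+L^5X^3A\big).
\]
With $\wto(L+\sqrt X)$ updates, its leading term is smaller than the bound of \cite{rm} by a factor $\sqrt{X/L}$.
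\end{itemize}
The bounds match in $X$, $A$ and $T$ at both ends of the range of $B$. They do not match in between: we only locate the number of updates needed for optimal regret between $X^{1/5}$ and $X^{1/2}$.

Our proofs use several known tools. The first phase of the algorithm adapts \cite{qiao,zhangbatch}. The second phase executes policies induced by points of a confidence polytope \cite{rm,leon}. It applies entropic mirror descent \cite{zimin} to the Lagrangian of the flow constraints, as in \cite{jinsidford}, and maintains coverage with an inverse-probability bonus, as in \cite{auer,agarwal}. The new ingredient is a capped penalty on flow that runs ahead of the data. The lower bound combines pointer chasing \cite{nw} with moment matching \cite{lns,canonne} and soft covering \cite{wyner}.

\medskip\noindent\textbf{Notations:} We write $[k]=\{1,\dots,k\}$ and $(x)_+=\max\{x,0\}$. The symbols $\wto$, $\widetilde\Omega$ and $\widetilde\Theta$ hide powers of $\log(XAT)$. Throughout, $K=XA$ and $\iota=10\log(XAT)$.

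\section{Problem Formulation}

The state space has $X$ elements and consists of disjoint layers $\mcx_0=\{x_0\},\mcx_1,\dots,\mcx_L=\{x_L\}$. There are $A\ge2$ actions. Let $\mci$ be the set of pairs $i=(x,a)$ with $x\neq x_L$, and let $\mcy=\mcx_1\cup\dots\cup\mcx_{L-1}$. From pair $i$ the process moves to a state $y$ of the next layer with unknown probability $P(y|i)$. Note that $L\le X\le K$ and $|\mci|\le K$.

A \emph{policy} is a stochastic Markov policy, or a finite mixture of such policies from which one is drawn at the start of each episode. Its occupancy measure $q^\pi\in\mathbb R^{\mci}$ lists the probabilities of visiting each pair.

\begin{assumption}\label{as}
The objective $f:\mathbb R^{\mci}\to\mathbb R$ is known to the learner, is convex, and satisfies $|f(q)-f(q')|\le\|q-q'\|_1$.
\end{assumption}

The occupancy measures of Markov policies form a convex compact set \cite{altman}. Hence some Markov policy $\pi^*$ attains $f^*=\min_\pi f(q^\pi)$. In episode $t\in[T]$ the learner executes a policy $\pi_t$ and observes its trajectory. The regret is
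\[
\Reg=\sum_{t=1}^T\big(f(q^{\pi_t})-f^*\big),
\]
and each term lies in $[0,2L]$. The learner \emph{uses $B$ updates} if $[T]$ can always be split into at most $B$ intervals on which $\pi_t$ is constant. The intervals may depend on the observations.

\section{Preliminaries: Flows and Their Imbalance}

Our algorithm works with vectors that satisfy the flow constraints of the MDP only approximately.

\begin{definition}
For $w\in\mathbb R^{\mci}$, write $w(x)=\sum_a w(x,a)$. A \emph{flow} is a vector $w\ge0$ with $w(x_0)=1$. It induces the policy $\pi^w(a|x)=w(x,a)/w(x)$, which is arbitrary where $w(x)=0$. Its \emph{imbalance} is
\[
\dv_P(w)(y)=w(y)-\sum_i w_iP(y|i),\qquad y\in\mcy .
\]
The \emph{penalized objective} is the convex function $F(w)=f(w)+L\|\dv_P(w)\|_1$.
\end{definition}

\begin{lemma}\label{lem:flow}
Every flow satisfies $\|q^{\pi^w}-w\|_1\le L\|\dv_P(w)\|_1$. In particular, $f^*\le f(q^{\pi^w})\le F(w)$.
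\end{lemma}
\begin{proof}
Let $e_h=\sum_{x\in\mcx_h}|q^{\pi^w}(x)-w(x)|$. Both vectors split the mass of a state in the same proportions, so their distance is $\sum_{h<L}e_h$. Moreover, $e_0=0$ and $e_{h+1}\le e_h+\sum_{y\in\mcx_{h+1}}|\dv_P(w)(y)|$.
\end{proof}

For a nonnegative kernel $P'$ and a Markov policy $\pi$, we define the flow $q^{P',\pi}$ by the recursion $q(x,a)=q(x)\pi(a|x)$ and $q(y)=\sum_iq_iP'(y|i)$. The definition extends linearly to mixtures. We also need two standard concentration bounds.

\begin{lemma}[\cite{okamoto}; Lemma F.4 in \cite{dann}]\label{lem:conc}
(a) If $Z$ is binomial, then $|\sqrt Z-\sqrt{\E Z}|\le\sqrt\iota$ with probability at least $1-2e^{-\iota}$.
(b) If $Z_1,Z_2,\dots$ are adapted indicators with conditional means $p_1,p_2,\dots$, then with probability at least $1-e^{-\iota}$, we have $\sum_{t\le k}Z_t\ge\frac12\sum_{t\le k}p_t-\iota$ for all $k$.
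\end{lemma}

\section{Algorithm}

The method is presented in Algorithm~\ref{alg}. Phase I builds a polytope of flows that the true MDP can realize up to a constant factor. Phase II minimizes $F$ over this polytope. The parameter $R\le\sqrt X$ is a power of two that controls the number of updates.

\begin{algorithm}[t]
\caption{Penalized flow descent (halted after $T$ episodes)}\label{alg}
\begin{algorithmic}
\State Run Phase I and form the polytope $W$ in \eqref{eq:W}.
\State Let $n$ be the least power of two with $n\ge c_0^2K$, where $c_0=36000$.
\State Let $\mu$ maximize $\sum_i\log(w_i+\lambda)$ over $w\in W$, with $\lambda$ as in \eqref{eq:par}.
\For{each epoch}
\State Set the parameters \eqref{eq:par}, and let $w_1=\argmin_{w\in W}D(w\|K^{-1}\mathbf 1)$.
\State Execute $\pi^\mu$ for $13n$ episodes. The first $12n$ fill new stocks. The last $n$ start new model data.
\For{each of the $R$ blocks of $n/R$ consecutive steps in $[n]$}
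\For{each step $\tau$ of the block}
\State Form $g_\tau$ by \eqref{eq:g}, and let $w_{\tau+1}=\argmin_{w\in W}\{\eta\langle g_\tau,w\rangle+D(w\|w_\tau)\}$.
\EndFor
\State Let $\bar w$ be the average of $w_\tau$ over the block.
\State Execute $\pi^{\bar w}$ for $n/R$ episodes, and add them to the model data.
\EndFor
\State Set $\mu\gets\frac1n\sum_{\tau=1}^nw_\tau$, and then $n\gets2n$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Phase I: A Confidence Polytope}

We maintain a compact set $\Pi$ of Markov policies, which initially contains all of them. There is one stage for each power of two $s\le T/(L^2X)$, in increasing order. A stage builds a new lower estimate $P^-$ of $P$, one layer at a time.

For $h=0,\dots,L-1$, choose a mixture $\pi$ of policies in $\Pi$ that maximizes $\sum_i\log(q_i^{P^-,\pi}+1/s)$, where $i$ ranges over the pairs of layer $h$. This involves $P^-$ only on earlier layers. Execute $\pi$ for $s$ episodes, and let $M(i)$ and $M(i,y)$ be the resulting visit and transition counts in layer $h$. Set
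\[
P^-(y|i)=\frac{\big(\sqrt{M(i,y)}-\sqrt\iota\big)_+^2}{\max\{1,M(i)\}}.
\]
At the end of the stage, keep the policies whose value $f(q^{P^-,\pi})$ is within $2r_s$ of the minimum over $\Pi$, where $r_s=11L^{3/2}\sqrt{XK\iota/s}$. With $P^-$ from the last stage, define
\begin{equation}\label{eq:W}
W=\Big\{\text{flows }w:\ w(y)\le\big(1+\tfrac1L\big)\sum_iw_iP^-(y|i)\ \ \forall y\in\mcy,\quad \sum_{x\in\mcx_h}w(x)\le1\ \ \forall h<L\Big\}.
\end{equation}

\subsection{Phase II: Mirror Descent with a Capped Penalty}

An epoch has a length parameter $n$ and a base flow $\mu\in W$. It takes $n$ steps of mirror descent with the divergence $D(u\|w)=\sum_i(u_i\log(u_i/w_i)-u_i+w_i)$. These steps are computations only, and the epoch deploys just $R+1$ policies. Its parameters are
\begin{equation}\label{eq:par}
\eta=\frac1{\sqrt{LKn}},\quad \beta=\sqrt{\frac{Kn}L},\quad \lambda=\frac{c_0\sqrt L\,\iota}n,\quad \omega=\Big(1+\frac{\sqrt X}R\Big)\iota L^2\eta,\quad \gamma=400\,\omega .
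\end{equation}
Put $\nu_i=\mu_i+\lambda$. A pair is \emph{common} if $\mu_i\ge\lambda$ and \emph{rare} otherwise.

The epoch keeps two separate data sets. The \emph{model data} are used to guess the sign of the imbalance. Let $\hat P_\tau$ be their empirical kernel at step $\tau$, with arbitrary distributions at unvisited pairs. Let $\theta_\tau\in\{\pm1\}^{\mcy}$ be the sign vector of $\dv_{\hat P_\tau}(w_\tau)$, extended by zero to $x_0$ and $x_L$.

The \emph{stock} of pair $i$ is a queue of observed next states, each of which is used at most once. At step $\tau$, each common pair $i$ is selected independently with probability $\mu_i$. If it is selected and its stock is nonempty, we remove the first state $y$ and set $z_{\tau,i}=(1-\theta_\tau(y))/\mu_i$. In all other cases $z_{\tau,i}=0$. For $i=(x,a)$, the gradient estimate is
\[
\hat a_{\tau,i}=\nabla_if(w_\tau)+L\big(\theta_\tau(x)-1+z_{\tau,i}\big),
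\]
where $\nabla f$ is a subgradient, so that $\|\nabla f\|_\infty\le1$.

The sign $\theta_\tau$ is unreliable if $w_\tau$ puts much more mass on a pair than the data support. We discourage this as follows. Let $N_{\tau,i}$ be $n\mu_i$ plus the sum of $w_{\tau',i}$ over all steps $\tau'$ of earlier blocks. Define
\[
p_{\tau,i}=\min\Big\{\frac{\beta w_{\tau,i}}{N_{\tau,i}},\ 10\sqrt{\frac{X\iota}{N_{\tau,i}}}\Big\}\ \text{ for common }i,\qquad p_{\tau,i}=0\ \text{ for rare }i .
\]
The loss vector given to mirror descent is
\begin{equation}\label{eq:g}
g_{\tau,i}=\hat a_{\tau,i}+4Lp_{\tau,i}+\frac{60\,\omega}{\nu_i}-b_{\tau,i},\qquad b_{\tau,i}=\frac{\gamma}{w_{\tau,i}+\lambda/2}.
\end{equation}
The third term offsets the variance of $z_\tau$. The bonus $b_\tau$ makes the next base flow cover the optimal one.

\section{Main Results}

\subsection{Upper Bound}

\begin{theorem}\label{thm:up}
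Let $B\ge4L\log_2(2T)$, and let $R$ be the largest power of two not exceeding $\min\{\sqrt X,\,B/(2\log_2(2T))\}$. Under Assumption~\ref{as}, Algorithm~\ref{alg} uses $B$ updates, at times fixed in advance, and
\[
\E[\Reg]=O\Big(L^{3/2}\iota\sqrt{XAT}+\frac{L^{3/2}\iota^2X\sqrt{AT}}B+L^5X^3A\iota\Big).
\]
\end{theorem}

\begin{proof}
We may assume $T\ge\max\{L^2X,2c_0^2K\}$, since otherwise any fixed policy meets the bound. Then every epoch that starts has $n\le T$. There are at most $\log_2(2T)$ stages and at most $\log_2(2T)$ epochs, so at most $(L+R+1)\log_2(2T)\le B$ policies are deployed. The terms of the regret are nonnegative, so we may let the last epoch run to its end.

\medskip\noindent{\bf Bounding Phase I:} The next lemma is proved in Appendix~\ref{ap:one}.

\begin{lemma}\label{lem:one}
With probability at least $1-1/(LT)$, the following hold.
(i) The regret of Phase I is $O(L^{3/2}\sqrt{K\iota T}+L^2)$.
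(ii) $q^{\pi^w}\ge w/3$ for all $w\in W$.
(iii) Some $w^*\in W$ has $F(w^*)\le f^*+\zeta$, where $\zeta=O(L^5X^2K\iota/T)$.
\end{lemma}

The failure event contributes $O(1)$ to the expected regret. From now on we condition on an outcome of Phase I that satisfies (i)--(iii), and we fix $w^*$.

\medskip\noindent{\bf Removing empty stocks:} View each stock as the beginning of an infinite i.i.d.\ sequence from $P(\cdot|i)$. A common pair is selected $\mathrm{Bin}(n,\mu_i)$ times. By (ii), its stock has a binomial size with mean at least $4n\mu_i$. Since $n\mu_i\ge4\iota$, Lemma~\ref{lem:conc}(a) shows that some stock runs out with probability at most $4Ke^{-\iota}$ in each epoch. At a cost of $O(1)$, we may therefore analyze the idealized algorithm that reads the infinite sequences. In that algorithm, each state removed from a stock is a fresh draw from $P(\cdot|i)$, given everything the algorithm has used so far.

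\medskip\noindent{\bf Bounding Phase II:} Define the \emph{coverage} of an epoch as $C=\sum_iw_i^*/\nu_i$. The following key lemma, proved in Appendix~\ref{ap:two}, controls the loss of an epoch and the coverage of the next epoch together.

\begin{lemma}\label{lem:epoch}
Let $C'$ be the coverage of the next epoch. Conditionally on the start of the current epoch,
\[
\frac1n\sum_{\tau=1}^n\E\big[F(w_\tau)-F(w^*)\big]+\gamma\,\E[C']\le3\gamma K+\tfrac25\gamma C .
\]
\end{lemma}

Index the epochs by $j$. Let $C_j$ be the expected coverage, and let $e_j=\frac1{n_j}\sum_\tau\E[F(w_\tau)]-f^*$. By Lemma~\ref{lem:flow}, $e_j\ge0$. By Lemma~\ref{lem:epoch},
\[
e_j+\gamma_jC_{j+1}\le3\gamma_jK+\tfrac25\gamma_jC_j+\zeta .
\]
First-order optimality of the initial $\mu$ gives $\sum_i(w_i^*-\mu_i)/\nu_i\le0$, so $C_1\le K$. Since $\gamma_j$ decreases, induction gives $C_j\le5K+2\zeta/\gamma_j$, and hence $e_j\le5\gamma_jK+2\zeta$.

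By Lemma~\ref{lem:flow} and convexity of $F$, the block policies of epoch $j$ have expected regret at most $n_je_j$. The base policy has expected regret at most $13n_je_{j-1}$, where $e_0=2L$. As $n_j$ doubles and never exceeds $T$, the total is
\[
O\Big(\big(1+\sqrt X/R\big)\iota L^{3/2}\sqrt{KT}+\zeta T+LK\Big).
\]
Substituting $R$ and $\zeta$ and adding (i) completes the proof.
\end{proof}

\begin{remark}
Each step of Phase II is a convex program over an explicit polytope. We make no claim about the running time of the elimination in Phase I.
\end{remark}

\subsection{Lower Bound}

\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ for which the following holds. Suppose that $\log_AX+4\le L\le X/2$ and $T\ge X^2A$. In each of the cases below, there is a layered state space such that every learner that uses $B$ updates satisfies the stated bound for some $P$.
\begin{enumerate}
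\item[(a)] If $B^7\log^{17}(XA)\le cX$, then for some layer $h$ and $f(q)=\sum_{y\in\mcx_h}\big|q(y)-1/|\mcx_h|\big|$,
\[
\E[\Reg]\ge\frac{c\,X\sqrt{AT}}{B^{7/2}\log^8(XA)} .
\]
\item[(b)] If $B^3\log(XA)\le cX$, then for some $f$ that satisfies Assumption~\ref{as} and does not depend on the learner,
\[
\E[\Reg]\ge\frac{c\,X\sqrt{AT}}{B^{5/2}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We hide a path among the state-action pairs. Each pair on the path perturbs the state distribution, and only the next pair on the path compensates for this perturbation. To recognize the next pair, the learner needs many samples from the current one. It therefore advances by about one step per update.

\medskip\noindent{\bf The MDP:} Put
\[
m=40B+1,\qquad d=2\Big\lfloor\frac X{64m}\Big\rfloor,\qquad G=dA,\qquad N_0=\Big\lceil\frac{16T}{GB}\Big\rceil .
\]
For small $c$ we have $d=\Theta(X/B)$, $G\ge40$, $N_0=\Theta(T/(XA))$ and $N_0\ge4d$.

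Under any action, $x_0$ leads to one of $m$ roots uniformly at random. Below each root is a deterministic tree with $d$ leaves, depth $\lceil\log_Ad\rceil$ and at most $4d$ states. The $G$ pairs at the leaves of tree $j$ are the \emph{arms} $(j,k)$, $k\in[G]$, of \emph{group} $j$. A policy thus determines a distribution $\alpha_j$ on each group $j\in[m]$, and all such distributions are possible.

The next layer, $\mcx_h$, consists of the $2md$ states $(j,z,\pm)$, where $z\in[d]$ and $j$ is taken modulo $m$. All later layers are singletons. The assumptions give $h\le L-1$ and leave room for all these states. We add unreachable states to layer $1$ to make the total $X$. Arm $(j,k)$ has two vectors $u_{j,k},v_{j,k}\in[-1,1]^d$. For a parameter $\sigma\le1/2$, it moves
\[
\text{to }(j,z,\pm)\text{ with probability }\frac{1\pm\sigma u_{j,k}(z)}{4d},\qquad
\text{to }(j-1,z,\pm)\text{ with probability }\frac{1\mp\sigma v_{j,k}(z)}{4d}.
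\]
The coordinate and sign observed in a move of the first kind form a \emph{$u$-sample}. Those of the second kind form a \emph{$v$-sample}.

For each $j\in[m-1]$, draw an independent uniform perfect matching between groups $j$ and $j+1$. For each edge, from $(j,k)$ to $(j+1,k')$, draw $(u_{j,k},v_{j+1,k'})$ independently from a law $\Gamma$. Set $u_{m,k}=0$ for all $k$, $v_{1,1}=0$, and $v_{1,k}=\mathbf 1$ for $k\neq1$. The \emph{path} $k_1=1,k_2,\dots,k_m$ follows the matchings from arm $(1,1)$.

Let $S_j(z)=q(j,z,+)-q(j,z,-)$. Under every policy, $q(j,z,+)+q(j,z,-)=1/(md)$, and
\begin{equation}\label{eq:S}
\|S_0\|_1=\frac\sigma{2m}\big(1-\alpha_1(1)\big),\qquad
S_j=\frac\sigma{2md}\sum_k\big(\alpha_j(k)u_{j,k}-\alpha_{j+1}(k)v_{j+1,k}\big)\quad(j\in[m-1]).
\end{equation}

\medskip\noindent{\bf Two requirements:} For some $\epsilon>0$, we need the following properties.
\begin{itemize}
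\item \textsc{Hiding}. If $(u,v)\sim\Gamma$, then the joint law of $N_0$ $u$-samples and $N_0$ $v$-samples is within total variation $1/(20mG)$ of a law under which the two lists are independent.
\item \textsc{Gap}. With probability at least $19/20$ over the MDP, every policy satisfies
\[
f(q^\pi)-f^*\ge\frac{\sigma\epsilon}{2m}\Big(\frac34-\alpha_m(k_m)\Big).
\]
\end{itemize}
The next two lemmas are proved in Appendices~\ref{ap:chase} and~\ref{ap:laws}.

\begin{lemma}\label{lem:chase}
Assume \textsc{Hiding}, and let the learner use $B$ updates. Then any policy computed from its observations and its internal randomness has $\E[\alpha_m(k_m)]\le1/5$.
\end{lemma}

\begin{lemma}\label{lem:laws}
In case (a), some $\Gamma$ meets both requirements with $\sigma^2=d/N_0$ and $\epsilon=\Theta(B^{-2}\log^{-8}(XA))$. In case (b), some $\Gamma$ and $f$ meet both with $\sigma^2=\Theta(d/(B^2N_0))$ and $\epsilon=1/2$.
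\end{lemma}

Apply Lemma~\ref{lem:chase} to $\pi_t$. Suboptimality is nonnegative when the event in \textsc{Gap} fails, so
\[
\E[f(q^{\pi_t})-f^*]\ge\frac{\sigma\epsilon}{2m}\Big(\frac34-\frac15-\frac1{20}\Big)=\frac{\sigma\epsilon}{4m}.
\]
Since $\sqrt{d/N_0}=\Theta\big(X\sqrt{A/(BT)}\big)$, summing over $t$ gives both bounds on average over the MDP, and hence for some MDP.
\end{proof}

\begin{remark}
The proof applies equally to any policy returned after the last episode, including the uniform mixture of $\pi_1,\dots,\pi_T$. The same bounds therefore hold for $T$ times the expected suboptimality of that policy.
\end{remark}

With no limit on updates the minimax regret is $\Omega(\sqrt{XAT})$, because a bandit with $\Theta(XA)$ arms \cite{auer} can be placed at the leaves of a tree. Together with the two theorems, this gives the following.

\begin{corollary}
Let $A$ and $T$ be polynomial in $X$. Let $L\ge\log_AX+4$ be polylogarithmic in $X$, and let $T\ge L^7X^5A$. For polylogarithmic $B\ge4L\log_2(2T)$, the minimax regret with $B$ updates is $\widetilde\Theta(X\sqrt{AT})$. With unlimited updates it is $\widetilde\Theta(\sqrt{XAT})$. To attain the latter rate, $\widetilde\Omega(X^{1/5})$ updates are necessary and $\wto(X^{1/2})$ are sufficient.
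\end{corollary}

\section{Conclusion}

We have shown that rare policy updates, which are nearly free for linear objectives, cost a factor of $\sqrt X$ in convex MDPs. This already happens for the task of matching a uniform state distribution. We have also shown that about $\sqrt X$ updates remove the factor, with only a logarithmic dependence on $T$. The exact exponent of $B$ in the regret lies between $1$ and $5/2$ and remains open. We have not optimized the dependence on $L$ or the additive term in Theorem~\ref{thm:up}.

\begin{thebibliography}{99}\small
\bibitem{hazan} E. Hazan, S. Kakade, K. Singh, and A. Van Soest, ``Provably efficient maximum entropy exploration,'' \emph{ICML}, 2019.
\bibitem{abbeel} P. Abbeel and A. Ng, ``Apprenticeship learning via inverse reinforcement learning,'' \emph{ICML}, 2004.
\bibitem{brantley} K. Brantley et al., ``Constrained episodic reinforcement learning in concave-convex and knapsack settings,'' \emph{NeurIPS}, 2020.
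\bibitem{zahavy} T. Zahavy, B. O'Donoghue, G. Desjardins, and S. Singh, ``Reward is enough for convex MDPs,'' \emph{NeurIPS}, 2021.
\bibitem{zhangbatch} Z. Zhang, Y. Jiang, Y. Zhou, and X. Ji, ``Near-optimal regret bounds for multi-batch reinforcement learning,'' \emph{NeurIPS}, 2022.
\bibitem{cheung} W. C. Cheung, ``Regret minimization for reinforcement learning with vectorial feedback and complex objectives,'' \emph{NeurIPS}, 2019.
\bibitem{rm} A. Rosenberg and Y. Mansour, ``Online convex optimization in adversarial Markov decision processes,'' \emph{ICML}, 2019.
\bibitem{moreno} B. Marin Moreno, K. Eldowa, P. Gaillard, M. Br\'eg\`ere, and N. Oudjane, ``Online episodic convex reinforcement learning,'' \emph{ICML}, 2025.
\bibitem{tiapkin} D. Tiapkin, E. Chzhen, and G. Stoltz, ``Narrowing the gap between adversarial and stochastic MDPs via policy optimization,'' \emph{AISTATS}, 2025.
\bibitem{li} M. Li and T. Tsuchiya, ``Minimax optimal regret bound for adversarial MDPs with unknown transitions,'' arXiv:2611.36511, 2026.
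\bibitem{kulkarni} A. Kulkarni, K. Nguyen, W. Chang, and Y. Dai, ``Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs,'' arXiv:2611.17214, 2026.
\bibitem{jaksch} T. Jaksch, R. Ortner, and P. Auer, ``Near-optimal regret bounds for reinforcement learning,'' \emph{JMLR}, 2010.
\bibitem{leon} V. Leon and S. R. Etesami, ``Online reinforcement learning in Markov decision process using linear programming,'' \emph{IEEE CDC}, 2023.
\bibitem{qiao} D. Qiao, M. Yin, M. Min, and Y.-X. Wang, ``Sample-efficient reinforcement learning with $\log\log(T)$ switching cost,'' \emph{ICML}, 2022.
\bibitem{qiaowang} D. Qiao and Y.-X. Wang, ``Near-optimal reinforcement learning with self-play under adaptivity constraints,'' arXiv:2402.01111, 2024.
\bibitem{hmq} N. Haghtalab, O. Montasser, and M. Qiao, ``Sample-adaptivity tradeoff in on-demand sampling,'' arXiv:2511.15507, 2025.
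\bibitem{zimin} A. Zimin and G. Neu, ``Online learning in episodic Markovian decision processes by relative entropy policy search,'' \emph{NeurIPS}, 2013.
\bibitem{jinsidford} Y. Jin and A. Sidford, ``Efficiently solving MDPs with stochastic mirror descent,'' \emph{ICML}, 2020.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, 2002.
\bibitem{agarwal} A. Agarwal et al., ``Taming the monster: A fast and simple algorithm for contextual bandits,'' \emph{ICML}, 2014.
\bibitem{nw} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, 1993.
\bibitem{lns} O. Lepski, A. Nemirovski, and V. Spokoiny, ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probab. Theory Related Fields}, 1999.
\bibitem{canonne} C. Canonne, A. Jain, G. Kamath, and J. Li, ``The price of tolerance in distribution testing,'' \emph{COLT}, 2022.
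\bibitem{wyner} A. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, 1975.
\bibitem{altman} E. Altman, \emph{Constrained Markov Decision Processes}. Chapman and Hall/CRC, 1999.
\bibitem{okamoto} M. Okamoto, ``Some inequalities relating to the partial sum of binomial probabilities,'' \emph{Ann. Inst. Statist. Math.}, 1959.
\bibitem{dann} C. Dann, T. Lattimore, and E. Brunskill, ``Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning,'' \emph{NeurIPS}, 2017.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:one}}\label{ap:one}

Given the past, $M(i)$ is binomial. Given $M(i)$ as well, so is $M(i,y)$. By a union bound, the inequality of Lemma~\ref{lem:conc}(a) holds for all these counts with probability at least $1-1/(LT)$. On this event, every stage satisfies
\begin{equation}\label{eq:Pm}
0\le P(y|i)-P^-(y|i)\le4\sqrt{P(y|i)\iota/M(i)},
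\end{equation}
where the upper bound is void if $M(i)=0$.

Let $v$ be the $P^-$-flow of the mixture executed for layer $h$. Since $P^-\le P$, the true visit probabilities are at least $v$. Thus $sv_i\le2(M(i)+\iota)$, and so $sv_i+1\le3(M(i)+\iota)$ in layer $h$. For $\pi\in\Pi$, first-order optimality gives $\sum_iq_i^{P^-,\pi}/(v_i+1/s)\le|\mcx_h|A$, where the sum is over layer $h$. Adding the layers, we get
\begin{equation}\label{eq:design}
\sum_i\frac{q_i^{P^-,\pi}}{M(i)+\iota}\le\frac{3K}s\qquad\text{for all }\pi\in\Pi .
\end{equation}

\emph{(i)} By \eqref{eq:Pm},
\[
\|P(\cdot|i)-P^-(\cdot|i)\|_1\le\min\big\{1,4\sqrt{X\iota/M(i)}\big\}\le6\sqrt{X\iota/(M(i)+\iota)}.
\]
Cauchy--Schwarz and \eqref{eq:design} now give $\|\dv_P(q^{P^-,\pi})\|_1\le6\sqrt{3LXK\iota/s}$. By Lemma~\ref{lem:flow}, $|f(q^{P^-,\pi})-f(q^\pi)|\le r_s$ on $\Pi$. Hence $\pi^*$ is never eliminated, and all surviving policies are $4r_s$-optimal. By convexity, so are their mixtures. The first stage has regret at most $2L^2$, and stage $s\ge2$ has regret at most $4Ls\,r_{s/2}$. Summing over the powers of two $s\le T/(L^2X)$ proves (i).

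\emph{(ii)} Since $P^-\le P$, induction on $h$ gives $w(x)\le(1+1/L)^hq^{\pi^w}(x)$ for $x\in\mcx_h$. Finally, $(1+1/L)^L\le3$.

\emph{(iii)} Consider the last stage. Let $P^\circ(y|i)=P(y|i)$ if $M(i)P(y|i)\ge64L^2\iota$, and let $P^\circ(y|i)=0$ otherwise. In the first case, \eqref{eq:Pm} gives $P^-(y|i)\ge(1-\frac1{2L})P(y|i)$. It follows that $P^\circ\le(1+1/L)P^-$. Hence $w^*=q^{P^\circ,\pi^*}$ belongs to $W$ and satisfies $w^*\le3q^{P^-,\pi^*}$. Moreover,
\[
\|P(\cdot|i)-P^\circ(\cdot|i)\|_1\le\min\Big\{1,\frac{64L^2X\iota}{M(i)}\Big\}\le\frac{128L^2X\iota}{M(i)+\iota}.
\]
By \eqref{eq:design}, $\|\dv_P(w^*)\|_1=O(L^2XK\iota/s)$. The flow $w^*$ induces $\pi^*$, so Lemma~\ref{lem:flow} gives $F(w^*)\le f^*+2L\|\dv_P(w^*)\|_1$. The claim follows because $s>T/(2L^2X)$. \qed

\section{Proof of Lemma \ref{lem:epoch}}\label{ap:two}

From \eqref{eq:par}, $n\ge c_0^2K$ and $L\le X\le K$, we have
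\begin{equation}\label{eq:rel}
L\lambda\le\omega,\qquad \eta L^2\le\omega,\qquad \eta\omega\le\frac{2\lambda}{c_0},\qquad \eta L\le\frac1{c_0\sqrt K},\qquad \iota L^{3/2}\sqrt{K/n}\le\omega K .
\end{equation}
Let $U_\tau=\sum_iw_{\tau,i}/\nu_i$. Rare pairs have $\nu_i<2\lambda$, so their total mass under $w_\tau$ is at most $2\lambda U_\tau$. We first show that the penalty pays for the error of the model.

\begin{lemma}\label{lem:model}
With probability at least $1-(K+2)e^{-\iota}$, for all $\tau$,
\[
\|\dv_{\hat P_\tau}(w_\tau)-\dv_P(w_\tau)\|_1\le\langle p_\tau,w_\tau\rangle+25K\iota/\beta+4\lambda U_\tau .
\]
\end{lemma}
\begin{proof}
Let $M_i\le2n$ be the number of visits to $i$ in the model data at step $\tau$. By Lemma~\ref{lem:one}(ii) and Lemma~\ref{lem:conc}(b), with probability at least $1-Ke^{-\iota}$, all common pairs satisfy
\[
M_i\ge N_{\tau,i}/6-\iota\ge N_{\tau,i}/12
\]
at all steps.

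Realize the transitions from each pair in the model data as an i.i.d.\ sequence. For $\theta\in\{\pm1\}^{\mcy}$, let $\Delta_i=\sum_{y\in\mcy}(\hat P(y|i)-P(y|i))\theta(y)$, where $\hat P$ uses the first $M_i$ terms. For fixed $\theta$ and fixed counts, the variables $\sqrt{M_i}\Delta_i$ are independent and $1$-sub-Gaussian, so $\E\exp(M_i\Delta_i^2/4)\le\sqrt2$.

Apply Markov's inequality, and take a union bound over the at most $2^X(2n)^K$ choices of $\theta$ and of the counts of common pairs. This gives $\sum_{i\text{ common}}M_i\Delta_i^2\le8K\iota$ for all choices, with probability at least $1-e^{-\iota}$. For a single pair there are only $2^X\cdot2n$ choices. The same argument therefore gives $M_i\Delta_i^2\le8X\iota$ for all pairs and choices, with probability at least $1-e^{-\iota}$. On these three events,
\[
\sum_{i\text{ common}}N_{\tau,i}\Delta_i^2\le100K\iota,\qquad |\Delta_i|\le10\sqrt{X\iota/N_{\tau,i}}\quad\text{for common }i .
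\]

The norm in the statement equals $\sum_iw_{\tau,i}\Delta_i$ for some $\theta$. Rare pairs contribute at most $4\lambda U_\tau$, since $|\Delta_i|\le2$. For a common pair,
\[
w_{\tau,i}\Delta_i\le w_{\tau,i}p_{\tau,i}+N_{\tau,i}\Delta_i^2/(4\beta).
\]
This is the AM--GM inequality if the first term attains the minimum in $p_{\tau,i}$. Otherwise it follows from the bound on $|\Delta_i|$. Summing over $i$ finishes the proof.
\end{proof}

Next, we show that the comparator pays little for the penalty. The cap is needed only in blocks where a count doubles, and this is the source of the term $X\sqrt{AT}/B$.

\begin{lemma}\label{lem:pen}
It always holds that $4L\sum_\tau\langle p_\tau,w^*\rangle\le n\omega(108K+100C)$.
\end{lemma}
\begin{proof}
Fix a common pair $i$. In a given block, let $N$ be the value of $N_{\tau,i}$, and let $V$ be the sum of $w_{\tau,i}$ over the block.

If $V\le N$, the block contributes at most $\beta V/N\le2\beta\log(1+V/N)$ to $\sum_\tau p_{\tau,i}$. Since $1\le N\le N+V\le2n$, these contributions total at most $2\beta\iota$.

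If $V>N$, the block contributes at most $10(n/R)\sqrt{X\iota/N}$, and $N$ then at least doubles. Initially $N=n\mu_i\ge n\nu_i/2$. Summing the geometric series, we obtain
\[
\sum_\tau p_{\tau,i}\le2\beta\iota+\frac{50n}R\sqrt{\frac{X\iota}{n\nu_i}} .
\]
Now use $\sum_iw_i^*\le L$ and $\sum_iw_i^*/\sqrt{\nu_i}\le\sqrt{LC}$. The left side of the claim is at most $8n\omega K+200n\omega\sqrt{KC}$, and $2\sqrt{KC}\le K+C$.
\end{proof}

\noindent{\bf Linearization:} The convex function $w\mapsto f(w)+L\langle\theta_\tau,\dv_P(w)\rangle$ is at most $F$ everywhere. At $w_\tau$ it is at least $F(w_\tau)$ minus $2L$ times the norm in Lemma~\ref{lem:model}. It has a subgradient at $w_\tau$ with entries
\[
a_{\tau,i}=\nabla_if(w_\tau)+L\Big(\theta_\tau(x)-\sum_yP(y|i)\theta_\tau(y)\Big),\qquad i=(x,a).
\]
The conditional mean of $\hat a_{\tau,i}$ equals $a_{\tau,i}$ for common pairs. For rare pairs it lies in $[a_{\tau,i}-2L,a_{\tau,i}]$, which costs at most $4L\lambda U_\tau$. The norm in Lemma~\ref{lem:model} never exceeds $2L$, so the failure of that lemma costs at most $4L^2(K+2)e^{-\iota}\le\omega K$. Using \eqref{eq:rel}, we get
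\begin{equation}\label{eq:lin}
\E[F(w_\tau)-F(w^*)]\le\E\big[\langle\hat a_\tau,w_\tau-w^*\rangle+2L\langle p_\tau,w_\tau\rangle+12\omega U_\tau\big]+51\omega K .
\end{equation}

\noindent{\bf Mirror descent:} We have $z_\tau\ge0$, $|\hat a_{\tau,i}-Lz_{\tau,i}|\le3L$, and $\eta b_{\tau,i}\le1600/c_0\le1/5$. Hence $\eta g_{\tau,i}\ge-1$. Use the Pythagorean inequality for $D$, together with $e^{-x}\le1-x+x^2$ for $x\ge-1$. This gives the usual one-step bound
\[
\langle g_\tau,w_\tau-w^*\rangle\le\frac{D(w^*\|w_\tau)-D(w^*\|w_{\tau+1})}\eta+\eta\sum_iw_{\tau,i}g_{\tau,i}^2 .
\]
Also, $D(w^*\|w_1)\le D(w^*\|K^{-1}\mathbf 1)\le L\log K+1\le\eta n\omega K$.

Write $g_{\tau,i}$ as a sum of five terms, and bound its square by five times the sum of their squares. For common pairs, $z_{\tau,i}^2$ has conditional mean at most $8/\nu_i$, and $p_{\tau,i}\le10\sqrt{X/c_0}$. By \eqref{eq:rel}, the contributions to the conditional mean of $\eta\sum_iw_{\tau,i}g_{\tau,i}^2$ are bounded as follows.
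\[
\begin{array}{c|ccccc}
\text{term}&\hat a_{\tau,i}-Lz_{\tau,i}&Lz_{\tau,i}&4Lp_{\tau,i}&60\omega/\nu_i&-b_{\tau,i}\\\hline
\text{bound}&45\omega K&40\omega U_\tau&2L\langle p_\tau,w_\tau\rangle&\omega U_\tau&\gamma K
\end{array}
\]

\noindent{\bf Combining the bounds:} Since $\langle b_\tau,w_\tau\rangle\le\gamma K$, definition \eqref{eq:g} gives
\[
\langle\hat a_\tau,w_\tau-w^*\rangle\le\langle g_\tau,w_\tau-w^*\rangle+4L\langle p_\tau,w^*-w_\tau\rangle+60\omega(C-U_\tau)+\gamma K-\langle b_\tau,w^*\rangle .
\]
Insert this into \eqref{eq:lin} and average over $\tau$. The terms in $\langle p_\tau,w_\tau\rangle$ cancel. The coefficient of $U_\tau$ is $(12+41-60)\omega<0$. With Lemma~\ref{lem:pen}, we obtain
\[
\frac1n\sum_\tau\E\big[F(w_\tau)-F(w^*)+\langle b_\tau,w^*\rangle\big]\le205\omega K+2\gamma K+160\omega C\le3\gamma K+\tfrac25\gamma C .
\]
The next epoch has base flow $\frac1n\sum_\tau w_\tau$ and parameter $\lambda/2$. Jensen's inequality therefore gives $\frac1n\sum_\tau\langle b_\tau,w^*\rangle\ge\gamma C'$, which proves Lemma~\ref{lem:epoch}. \qed

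\section{Proof of Lemma \ref{lem:chase}}\label{ap:chase}

We first analyze a game on the random matchings. In each round, a player \emph{opens} a set of arms and is shown the edges at those arms.

\begin{lemma}\label{lem:game}
Suppose that a randomized player opens at most $Q$ arms over $r$ rounds and then outputs a distribution $\alpha$ on $[G]$. Then
\[
\E[\alpha(k_m)]\le\frac2G+\frac{r+8Q/G}{m-1}.
\]
\end{lemma}
\begin{proof}
After each round, also reveal in full every matching of which more than $G/2$ edges are known. Each opening reveals at most two edges, so this happens to at most $4Q/G$ matchings. Given the player's information, the unknown edges form independent uniform matchings on the remaining arms.

Suppose that some path edge is unknown, and that the first such edge leaves group $j$. Then $k_{j+1}$ is uniform on at least $G/2$ arms, independently of the later matchings. Those matchings are bijections. Hence each arm in a group after $j$ lies on the path with conditional probability at most $2/G$.

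In the next round, opening $(j,k_j)$ reveals one new path edge. Each opened path arm in a later group reveals at most two, and other openings reveal none. Adding the matchings revealed in full, the expected number of path edges ever revealed is at most $r+4Q/G+4Q/G$. By Markov's inequality, all $m-1$ are revealed with probability at most $(r+8Q/G)/(m-1)$. Otherwise $\alpha(k_m)$ has conditional mean at most $2/G$.
\end{proof}

Give each arm an infinite list of $u$-samples and an infinite list of $v$-samples. A visit to the arm tosses a fair coin and reads the next entry of one of these lists. Call the first $N_0$ entries of a list its \emph{prefix}.

We define a modified experiment. For each edge, draw its two prefixes from the product law in \textsc{Hiding}. Then draw $(u,v)$ from its conditional law given these prefixes in the original experiment. This law is well defined because $\sigma<1$. Finally, draw the remaining entries given $(u,v)$. There are fewer than $mG$ edges, so the two experiments are within total variation $1/20$. In the modified experiment, the prefixes of all arms are jointly independent of the matchings.

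A player of the game can simulate the learner in the modified experiment. The player first draws all prefixes. It cuts time at every update and after every $\lceil T/B\rceil$ episodes. This creates at most $2B$ pieces, each of length at most $\lceil T/B\rceil$.

At the start of a piece, the player draws the initial parts of $\lceil T/B\rceil$ episodes under the current policy, up to the choice of arm. This involves only known transitions. It then opens every arm that has been drawn more than $N_0$ times so far, counting unused draws as well. For each newly revealed edge, it draws $(u,v)$ given the two prefixes. The player can now supply every list entry that the learner may read in this piece, regardless of when the piece ends.

The player makes at most $2B\lceil T/B\rceil\le4T$ draws, so it opens at most $4T/N_0\le GB/4$ arms. Apply Lemma~\ref{lem:game} with $r=2B$ and $m-1=40B$. In the modified experiment, this gives $\E[\alpha_m(k_m)]\le2/G+1/10\le3/20$. Returning to the original experiment adds at most $1/20$. \qed

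\section{Proof of Lemma \ref{lem:laws}}\label{ap:laws}

\subsection{Distance to the Uniform Distribution}

We need two random variables that are nearly equal, although their low-order moments are those of an independent pair.

\begin{lemma}\label{lem:mom}
Let $p\ge1$ be an integer, $g=48m$, and $\epsilon=1/(8p^8g^2)$. There are random variables $U,V\in[-1,1]$ with the same symmetric law such that $\E|U|\ge\epsilon$, $\E|U-V|\le\epsilon/(8m)$, and
\[
\E[U^aV^b]=\E[U^a]\,\E[V^b]\qquad\text{for }0\le a,b\le p .
\]
\end{lemma}
\begin{proof}
Let $\xi$ be a uniform sign. Let $\Gamma_0$ be the law of a pair $(U,V)$ that equals $(\epsilon\xi,\epsilon\xi)$ with probability $g^2/(g^2+1)$, and $(g\epsilon\xi,-g\epsilon\xi)$ otherwise. Denote its common marginal by $\Gamma_1$. Under $\Gamma_0$,
\[
|U|=|V|,\qquad \E[UV]=0,\qquad \E[U^4]=g^2\epsilon^4,\qquad \E|U-V|\le2\epsilon/g .
\]

Let $\mathcal U$ be the uniform law on $[-1,1]$, and let $\varphi_a$ be its orthonormal Legendre polynomials. For $a\le p$ we have $|\varphi_a|\le\sqrt{2p+1}$. By Markov's inequality for polynomials, the first three derivatives of $\varphi_a$ are bounded on $[-1,1]$ by $\Lambda=p^6\sqrt{2p+1}$.

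Let $\kappa_{ab}$ be the covariance of $\varphi_a(U)$ and $\varphi_b(V)$ under $\Gamma_0$. We claim that $|\kappa_{ab}|\le3\Lambda^2g^2\epsilon^4$. If $a+b$ is odd, then $\kappa_{ab}=0$ by symmetry. If both are even, use $|\varphi_a(x)-\varphi_a(0)|\le\Lambda x^2$. If both are odd, use $|\varphi_a(x)-\varphi_a'(0)x|\le\Lambda|x|^3$ and $\E[UV]=0$. This proves the claim. With $\rho=\epsilon/g=8p^8g\epsilon^2$, it follows that
\[
\psi(x,y)=\sum_{a,b=1}^p\kappa_{ab}\varphi_a(x)\varphi_b(y)\qquad\text{satisfies}\qquad|\psi|\le27p^{16}g^2\epsilon^4\le\rho^2 .
\]

Put $\Gamma_2=(1-\rho)\Gamma_1+\rho\,\mathcal U$, and give $(U,V)$ the law
\[
\Gamma_2\otimes\Gamma_2+(1-\rho)^2\big(\Gamma_0-\Gamma_1\otimes\Gamma_1-\psi\cdot(\mathcal U\otimes\mathcal U)\big).
\]
The signed measure in parentheses has zero marginals, and it integrates $\varphi_a(x)\varphi_b(y)$ to zero for all $a,b\le p$. This gives the moment identities and shows that both marginals equal $\Gamma_2$. In particular, $\E|U|\ge\epsilon$.

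Expanding $\Gamma_2\otimes\Gamma_2$ and using $|\psi|\le\rho^2$, we see that the displayed measure is $(1-\rho)^2\Gamma_0$ plus a nonnegative measure of mass at most $2\rho$. It is therefore a probability law, and $\E|U-V|\le2\epsilon/g+4\rho=\epsilon/(8m)$.
\end{proof}

Take $p=\lceil2\log_2(80X^2A)\rceil$ and $\sigma^2=d/N_0$. Under $\Gamma$, let the coordinates $(u(z),v(z))$ be independent copies of $(U,V)$.

\medskip\noindent\textsc{Hiding}. We compare $\Gamma$ with the product of its marginals. Condition on which coordinates are sampled. The signs at different coordinates are then independent under both laws.

Suppose that a coordinate occurs $\ell$ times in the first list and $\ell'$ times in the second. With respect to uniform signs, its observed signs $\xi_t,\xi'_t$ have density
\[
\E\prod_{t\le\ell}(1+\sigma\xi_tU)\prod_{t\le\ell'}(1-\sigma\xi'_tV).
\]
The Fourier coefficients of bidegree $(a,b)$ under the two laws agree if $a,b\le p$. Otherwise they differ by at most $2\sigma^{a+b}$. By Cauchy--Schwarz and Parseval's identity, the squared total variation at this coordinate is at most
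\[
\sum_{\max\{a,b\}>p}\binom\ell a\binom{\ell'}b\sigma^{2a+2b}.
\]
The counts $\ell$ and $\ell'$ are independent $\mathrm{Bin}(N_0,1/d)$ variables, so $\sigma^{2a}\E\binom\ell a\le1/a!$. The expectation of the sum is thus at most $2e\sum_{a>p}1/a!\le16\cdot2^{-p}$. Summing over the coordinates, the total variation is at most $4d\,2^{-p/2}\le1/(20mG)$.

\medskip\noindent\textsc{Gap}. Let $\delta=\epsilon/(24m)$ and $\bar\epsilon=\E|U|\in[\epsilon,1]$. For $j\in[m-1]$, let $(u^*,v^*)$ be the vectors on the $j$th path edge, and let $\theta=\operatorname{sign}(u^*)$. Consider the inequalities
\[
\frac{\|u^*\|_1}d\ge\bar\epsilon-\delta,\qquad \frac{\|v^*\|_1}d\le\bar\epsilon+\delta,\qquad \frac{\|u^*-v^*\|_1}d\le\frac\epsilon{8m}+\delta,
\]
together with $|\langle\theta,u\rangle|\le\delta d$ and $|\langle\theta,v\rangle|\le\delta d$ for every other edge $(u,v)$ of that matching. The vectors on those edges are centered and independent of $\theta$. By Hoeffding's inequality, all these bounds hold for all $j$, except with probability at most $6mGe^{-d\delta^2/2}$. This is at most $1/20$ by the assumption in (a), since $d\delta^2=\Omega(X/(B^7p^{16}))$.

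On occupancy measures, $f(q)=\sum_{j=0}^{m-1}\|S_j\|_1$. By \eqref{eq:S}, for $j\in[m-1]$,
\[
\frac{2m}\sigma\|S_j\|_1\ge\frac{2m}\sigma\langle\theta,S_j\rangle\ge\bar\epsilon\big(\alpha_j(k_j)-\alpha_{j+1}(k_{j+1})\big)-2\delta .
\]
Also, $\frac{2m}\sigma\|S_0\|_1\ge\bar\epsilon(1-\alpha_1(k_1))$. The sum telescopes, and we get
\[
\frac{2m}\sigma f(q^\pi)\ge\epsilon\big(1-\alpha_m(k_m)\big)-2m\delta .
\]
The policy that always chooses the path arms shows that $\frac{2m}\sigma f^*\le\epsilon/8+m\delta$. Subtracting gives \textsc{Gap}, because $3m\delta=\epsilon/8$.

\subsection{A General Objective}

Now put $\delta=1/(16m)$, $H=d\delta^2/16$, $M=\lceil e^H\rceil$ and $\sigma^2=H/(8N_0)$. Since $H=\Theta(X/B^3)$, the assumption in (b) gives $e^{H/4}\ge40mG$.

Draw $M$ independent uniform words $\chi_\ell=(\chi'_\ell,\chi''_\ell)\in\{\pm1\}^{d/2}\times\{\pm1\}^{d/2}$. Given these words, let $\Gamma$ be the law of $u=(\chi'_\ell,0)$ and $v=(0,\chi''_\ell)$ for a uniform index $\ell\in[M]$. By Hoeffding's inequality, except with probability at most $2M^2e^{-4H}<1/2$,
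\begin{equation}\label{eq:orth}
|\langle\chi'_\ell,\chi'_{\ell'}\rangle|\le\delta d/2\quad\text{and}\quad|\langle\chi''_\ell,\chi''_{\ell'}\rangle|\le\delta d/2\qquad\text{for all }\ell\neq\ell' .
\end{equation}

\noindent\textsc{Hiding}. Condition on the sampled coordinates. Let $t_z$ be the number of samples that depend on bit $z$ of the word, so that $\sum_zt_z\le2N_0$. Let $p_{z,\pm}$ be the law of their signs when that bit is $\pm1$. All other samples are uniform signs. As the reference, take the law of the samples for a uniform word in $\{\pm1\}^d$. Under it the two lists are independent.

The law of the samples under $\Gamma$ is an average of $M$ independent random laws, each of whose mean is the reference. Its expected chi-square divergence from the reference is therefore at most
\[
\frac1M\prod_z\sum_o\frac{p_{z,+}(o)^2+p_{z,-}(o)^2}{p_{z,+}(o)+p_{z,-}(o)}
\le\frac1M\prod_z\Big(1+\sum_o\big(\sqrt{p_{z,+}(o)}-\sqrt{p_{z,-}(o)}\big)^2\Big).
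\]
The last sum equals $2-2(1-\sigma^2)^{t_z/2}\le2t_z\sigma^2$. Hence the expected divergence is at most $e^{4N_0\sigma^2}/M\le e^{-H/2}$, and the expected total variation is at most $e^{-H/4}$. By Markov's inequality, some choice of words satisfies \eqref{eq:orth} and has total variation at most $2e^{-H/4}\le1/(20mG)$. Fix this choice.

\medskip\noindent\textsc{Gap}. Define
\[
f(q)=\|S_0\|_1+\sum_{j=1}^{m-1}\Big(\max_{\ell\in[M]}\langle\chi_\ell,S_j\rangle-\frac{\sigma\delta}{2m}\Big)_+ .
\]
The terms are convex and $1$-Lipschitz, and they depend on disjoint coordinates of $q$. Thus $f$ satisfies Assumption~\ref{as}.

Consider the policy that always chooses the path arms. Then $\langle\chi_\ell,S_j\rangle=0$ for the word on the $j$th path edge. For every other word, \eqref{eq:S} and \eqref{eq:orth} give $\langle\chi_\ell,S_j\rangle\le\sigma\delta/(2m)$. Hence $f^*=0$.

With probability at least $1-mG/M\ge19/20$, no path edge shares its index $\ell$ with another edge of its matching. On this event, take any policy, and use the word of the $j$th path edge in the $j$th maximum. By \eqref{eq:S} and \eqref{eq:orth},
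\[
\frac{2m}\sigma f(q^\pi)\ge\frac{1-\alpha_1(k_1)}2+\sum_{j=1}^{m-1}\Big(\frac{\alpha_j(k_j)-\alpha_{j+1}(k_{j+1})}2-2\delta\Big)\ge\frac12\Big(\frac34-\alpha_m(k_m)\Big).
\]
This is \textsc{Gap} with $\epsilon=1/2$, and the proof of Lemma~\ref{lem:laws} is complete. \qed

\end{document}
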